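# On the Size of Nonnegative Factorizations of Binary MVR Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution that is Markov with respect to a multivariate regression (MVR) chain graph has one factor $p(x_T\mid x_{pa(T)})$ for each chain component $T$. We ask whether these factors can be broken up further, possibly with hidden variables, to make belief propagation cheaper. For binary variables, the worst-case gain is at most a constant factor in the exponent, whatever the edges inside $T$. For every MVR chain graph and every $T$, some strictly positive, faithful distribution requires nonnegative decomposable sum-product circuits of size $2^{\Omega(|T\cup pa(T)|)}$, even if each probability need only be correct within a fixed constant factor. The bound is unconditional and covers all junction trees with nonnegative potentials and finite-valued hidden variables. With subtraction, each factor has a circuit of size polynomial in its number of parameters. On a bidirected path with $n$ vertices, the two worst-case sizes are $2^{\Theta(n)}$ and $\Theta(n^2)$. Finally, we bound the cost of the joint distribution in terms of treewidth.

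## 1. Introduction

Graphical models are useful for computation because missing edges lead to small factors. In a chain graph this can happen at two levels. The joint distribution splits into one conditional distribution per chain component, and each of these may split again. For positive distributions under the LWF interpretation, the second step gives a product of clique potentials, so a large but sparse component can be cheap to handle.

In MVR chain graphs (Cox and Wermuth, 1993), the edges inside a component are bidirected. Javidian and Valtorta (2018, Section 4) showed that the global Markov property implies

$$p(x)=\prod_{T\in\mathcal T}p(x_T\mid x_{pa_G(T)}).\tag{1}$$

Earlier formulas conditioned on entire parent components, and they point out that the smaller factors in (1) make belief propagation faster. Yet (1) ignores every missing edge inside $T$. A bidirected path of $n$ binary variables has only $n(n+1)/2$ parameters (Drton and Richardson, 2008), while (1) gives it one table with $2^n$ entries. Since bidirected edges are read as hidden common causes, one might expect a small hidden Markov model to replace this table. We show that no such replacement is possible in the worst case, for the path or for any other component.

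Valiant (1980) proved that subtraction can save exponentially many arithmetic operations. Martens and Medabalimi (2014) gave exponential lower bounds for nonnegative sum-product networks, and Cavalar et al. (2025) separated size $O(n^3)$ with subtraction from size $2^{\Omega(n)}$ without it. The hard functions in these works do not have to satisfy prescribed independences, whereas ours must lie in the model of a given graph. For four-valued variables on an infinite path, Holroyd and Liggett (2016) constructed a one-dependent process that is not a finite hidden Markov process.

Our construction starts from a function studied by Göös, Jain and Watson (2018), who proved a $2^{\Omega(n/\log n)}$ lower bound on nonnegative rank. Bounds of order $2^{\Omega(n)}$ for stable set polytopes have since been obtained (arXiv:2612.35578). These concern one fixed split of the variables, and we claim no novelty for a bound of that kind. The new steps are to make a *quadratic* function hard for all balanced splits simultaneously, and to realize it in an arbitrary chain component.

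For binary variables, the paper contributes the following:

- A worst-case lower bound $2^{\Omega(|T\cup pa_G(T)|)}$ on nonnegative decomposable circuits for each factor of (1), in every MVR chain graph. It is tight up to the constant in the exponent and holds for approximation within any fixed factor (Theorem 11).
- Polynomially matching upper and lower bounds for each factor when subtraction is allowed (Theorem 7).
- Lower bounds for junction trees with hidden variables and for hidden Markov models, and a treewidth bound for the joint distribution (Section 4).

## 2. Definitions and Concepts

**Definition 1.** An *MVR chain graph* $G$ on a set $V$ of $n$ vertices has directed and bidirected edges and no partially directed cycle. A nonempty set is *connected* if its bidirected edges connect it. The maximal connected sets are the *chain components* $T\in\mathcal T$. For $A\subseteq T$, we write $cc(A)$ for the set of its connected components, $pa_G(A)$ for its parents, and $Nb_G(A)$ for $A$ together with its bidirected neighbors. Put

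$$fa(T)=T\cup pa_G(T),\qquad w(T)=|fa(T)|,\qquad d(T)=\sum_{C\subseteq T\text{ connected}}2^{|pa_G(C)|}.$$

Two vertices are adjacent in the *augmented graph* $(G)^a$ if they lie in a common set $fa(T)$.

Variables take values in $\{-1,1\}$, and $\chi_A(x)=\prod_{v\in A}x_v$. Order the components so that parents come first, and let $pre(T)$ be the union of those before $T$.

**Definition 2.** The model $\mathcal M(G)$ consists of the strictly positive distributions on $\{-1,1\}^V$ in which every $m$-separation of $G$ is a conditional independence. Such a distribution is *faithful* if it has no other conditional independences.

This global Markov property is equivalent to the following conditions, for all $T$ and all $A\subseteq T$ (Marchetti and Lupparelli, 2011; Javidian and Valtorta, 2018, Section 3.2):

(MR1) If $A$ is connected, then $A\perp\!\!\!\perp pre(T)\setminus pa_G(A)\mid pa_G(A)$.

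(MR2) The members of $cc(A)$ are mutually independent given $pre(T)$.

**Definition 3.** A *circuit* (a decomposable sum-product circuit) is a rooted acyclic digraph. Each leaf is a real constant or a real function of one variable. Every other node is the sum or the product of its two children. The *scope* of a node is the set of variables at or below it, and the children of a product must have disjoint scopes. The *size* is the number of nodes. The circuit is *nonnegative* if all its leaves are nonnegative. It *$\Lambda$-approximates* $p$ if its output $q$ satisfies $p\le q\le\Lambda p$ everywhere.

**Remark 4.** Belief propagation produces such circuits (Darwiche, 2003). Suppose that $q$ is obtained by summing finite-valued hidden variables out of a product of nonnegative potentials on a junction tree. Root the tree and assign each observed variable to one clique containing it. Each entry of an upward message is a sum of products of a potential entry, indicators of the assigned variables, and entries of incoming messages. These factors have disjoint scopes. Hence, if the clique tables have $\tau$ entries in total, $q$ has a nonnegative circuit of size $O(\tau^2)$.

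We need a weighted form of a standard decomposition (Valiant, 1980; Raz and Yehudayoff, 2011).

**Lemma 5.** *Give the variables nonnegative weights of total $1$, each at most $1/3$. Call a set balanced if its weight lies in $[1/3,2/3]$. The output of a nonnegative circuit of size $s$ is a sum of at most $s+1$ terms $g(x_S)h(x_{V\setminus S})$, where $g,h\ge0$ and the balanced set $S$ may depend on the term.*

*Proof.* If the scope of the root has weight at most $2/3$, it is contained in a balanced set, and one term suffices. Otherwise, descend from the root to the heavier child until the weight is at most $2/3$. The node reached has a balanced scope $S$ and computes some $g(x_S)$.

At most one child of any product lies above this node, and the scope of the other child avoids $S$. By induction towards the root, the output is $g(x_S)h(x_{V\setminus S})+q'$, where $h\ge0$ and $q'$ is the output after the node is replaced by $0$. This replacement reduces the number of nodes with nonempty scope, so it can be repeated at most $s$ times. ∎

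## 3. Factorizations of a Chain Component

We use the following moment form of the parameterization of Drton and Richardson (2008) and Drton (2009).

**Lemma 6.** *The members of $\mathcal M(G)$ are exactly the products $p=\prod_Tp_T$ of strictly positive functions of the form*

$$p_T(x)=2^{-|T|}\sum_{A\subseteq T}\chi_A(x)\prod_{C\in cc(A)}\theta_C(x_{pa_G(C)}).\tag{2}$$

*In that case $p_T=p(x_T\mid x_{pa_G(T)})$.*

*Proof.* Every positive distribution satisfies

$$p(x_T\mid x_{pre(T)})=2^{-|T|}\sum_{A\subseteq T}\chi_A(x)\,\mathbb E[\chi_A(X)\mid x_{pre(T)}].$$

Conditions (MR1) and (MR2) give the moments the form in (2). Conversely, (2) sums to one over $x_T$, and its margin on $A$ is the same formula with $A$ in place of $T$. That margin depends on $pre(T)$ only through $pa_G(A)$ and factorizes over $cc(A)$. ∎

Thus the factor of $T$ has $d(T)$ free parameters.

### 3.1 Factorizations with Subtraction

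**Theorem 7.** *For every $p\in\mathcal M(G)$, the factor $p_T$ has a circuit of size $O(d(T)^4)$. For almost every admissible $\theta$, every circuit computing $p_T$ has size at least $d(T)/2$.*

*Proof.* Fix the values of the parents. For $R\subseteq T$, let $\varphi_R$ be the sum in (2) restricted to $A\subseteq R$. Then $\varphi_R=\prod_{C\in cc(R)}\varphi_C$. For connected $R$ and $v\in R$, grouping the sets $A$ by their component containing $v$ gives

$$\varphi_R=\varphi_{R\setminus\{v\}}+\sum_{\substack{C\subseteq R\text{ connected}\\ v\in C}}\theta_C\,\chi_C\,\varphi_{R\setminus Nb_G(C)}.$$

All products have disjoint scopes. There are at most $d(T)$ connected sets, so this takes $O(|T|d(T)^2)$ nodes. Multiply by $2^{-|T|}$ and by the indicator of the parent configuration, and sum over the at most $d(T)$ configurations. Since $|T|\le d(T)$, the upper bound follows.

Circuits of size $s$ have finitely many shapes, each with at most $2s$ real parameters. The vector $\theta$ is a linear function of $p_T$, hence a polynomial function of those parameters. If $2s<d(T)$, only a null set of vectors $\theta$ is obtained. ∎

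**Example 1.** For the path $1\leftrightarrow\cdots\leftrightarrow n$, we have $p=2^{-n}\varphi_n$, where $\varphi_{-1}=\varphi_0=1$ and

$$\varphi_j=\varphi_{j-1}+\sum_{i\le j}\theta_{[i,j]}\,x_i\cdots x_j\,\varphi_{i-2}.$$

Sharing the products $x_i\cdots x_j$ gives a circuit of size $O(n^2)$, which is optimal by Theorem 7.

### 3.2 Nonnegative Factorizations

The lower bound comes from perturbing the uniform distribution on $\{\chi_T=-1\}$. The small probabilities that appear on $\{\chi_T=1\}$ can be made proportional to a quadratic function in suitable coordinates. We first state which quadratic function we need.

**Definition 8.** Let a finite set $U$ be partitioned into *blocks*. A vector $\ell\in\{0,1\}^U$ is *one-hot* if it has exactly one $1$ in each block.

**Theorem 9.** *For every $\Lambda\ge1$ there are integers $L$ and $\nu_0$ with the following property. For every even $\nu\ge\nu_0$, there exist a set $U$ partitioned into $2\nu$ blocks of size at most $L$, a set $\mathcal Z$ of one-hot vectors, and polynomials $F,\Pi$ of degree at most two in $(\ell_u)_{u\in U}$ such that:*

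*(i) at every $\ell\in\mathbb Z^U$, $\Pi(\ell)$ is a nonnegative integer, and $\Pi(\ell)=0$ implies $F(\ell)>0$;*

*(ii) $\Pi=0$ on $\mathcal Z$;*

*(iii) every nonnegative circuit on $\{0,1\}^U$ whose output satisfies $F\le q\le\Lambda F$ on $\mathcal Z$ has size at least $2^{\nu/60}$.*

The proof is in Appendix A.

Let $\Omega_T$ be the set of configurations of $fa(T)$ with $\chi_T=1$. Let $\mathcal L_T$ be the space of functions on $\Omega_T$ of the form

$$\sum_{C\subseteq T\text{ connected}}c_C(x_{pa_G(C)})\,\chi_C(x).\tag{3}$$

If $U\subseteq V$ and $\ell\in\{0,1\}^U$, let $x(\ell)$ equal $1-2\ell_u$ at each $u\in U$ and $1$ elsewhere.

**Lemma 10.** *Let $U$ have $2\nu$ blocks of size at most $L$, with $\nu\ge2$, and suppose that $w(T)\ge2\nu L(L+2)$. Then we can identify $U$ with a subset of $fa(T)$ and find functions $\lambda_u:\Omega_T\to\mathbb Z$ such that:*

*(a) every polynomial of degree at most two in $\lambda=(\lambda_u)_{u\in U}$ belongs to $\mathcal L_T$;*

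*(b) for every one-hot $\ell$, we have $\chi_T(x(\ell))=1$ and $\lambda(x(\ell))=\ell$.*

*Proof.* Fix a spanning tree of $T$. On $\Omega_T$ we have $\chi_A=\chi_{T\setminus A}$ for all $A\subseteq T$. In particular, $\mathcal L_T$ contains the constants. There are three cases.

Case 1: $|pa_G(T)|\ge2\nu L$. Place $U$ among the parents and put $\lambda_u=(1-x_u)/2$. The term $C=T$ in (3) supplies every function of the parents, which gives (a). Property (b) is immediate.

Case 2: The tree has at least $2\nu L$ leaves. Place $U$ among them and again put $\lambda_u=(1-x_u)/2$. For every set $A$ of leaves, $T\setminus A$ is connected, so $\chi_A\in\mathcal L_T$. These functions span all functions of the leaves, which gives (a). Property (b) holds because the number of blocks is even.

Case 3: Neither condition holds. Then $|T|>2\nu L(L+1)$. Root the tree and let every vertex that has children select one of them. The selected edges partition $T$ into fewer than $2\nu L$ paths, since each path ends in a leaf. Cutting these paths yields at least $|T|/L-2\nu L>2\nu$ disjoint paths of $L$ vertices. Place each block on consecutive vertices of a separate one.

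Consider a block $u_1,\dots,u_m$ in path order. For $1\le i<m$, let $A_i$ be the part of the tree containing $u_i$ after the edge $u_iu_{i+1}$ is deleted. Every other block is contained in $A_i$ or disjoint from it. Let $n_i$ be the number of other blocks contained in it, and define

$$\pi_0=0,\qquad \pi_i=\frac{1-(-1)^{n_i}\chi_{A_i}}2,\qquad \pi_m=1,\qquad \lambda_{u_i}=\pi_i-\pi_{i-1}.$$

These functions are integer-valued. For one-hot $\ell$, the configuration $x(\ell)$ has $2\nu$ negative entries in $T$, and $\pi_i(x(\ell))=\ell_{u_1}+\dots+\ell_{u_i}$. This proves (b).

Each $A_i$ is connected, so $\chi_{A_i}\in\mathcal L_T$, and its square is $1$. Deleting two distinct tree edges leaves three connected parts. On $\Omega_T$, the product of the functions associated with these two edges equals $\chi$ of the middle part, which also lies in $\mathcal L_T$. This proves (a). ∎

We can now prove the main result.

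**Theorem 11.** *For every $\Lambda\ge1$ there is $c>0$ with the following property. For every MVR chain graph $G$ and every chain component $T$, there is a faithful $p\in\mathcal M(G)$ such that every nonnegative circuit that $\Lambda$-approximates either $p(x_T\mid x_{pa_G(T)})$ or $p(x)$ has size at least*

$$c\,2^{\,c\,|T\cup pa_G(T)|}.$$

*Proof.* Apply Theorem 9 with $2\Lambda$, and let $\nu$ be the largest even integer with $2\nu L(L+2)\le w(T)$. By decreasing $c$ we may assume that $\nu\ge\max(\nu_0,2)$. Take $\lambda$ from Lemma 10, choose $K>\max_{\Omega_T}|F(\lambda)|$, and put

$$Q=F(\lambda)+K\,\Pi(\lambda).$$

Then $Q\in\mathcal L_T$ by (a), and $Q>0$ on $\Omega_T$ by (i). By (b) and (ii), $Q(x(\ell))=F(\ell)$ for $\ell\in\mathcal Z$.

Write $Q$ in the form (3). Set $\theta_T=-1+\varepsilon c_T$, and set $\theta_C=\varepsilon c_C$ for connected $C\subsetneq T$. Set the parameters of all other chain components to zero, so that $p$ is proportional to $p_T$. In (2), $\theta_T$ occurs only in the term $A=T$, and each disconnected $A$ contributes $O(\varepsilon^2)$. Therefore, as $\varepsilon\downarrow0$,

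$$2^{|T|}p_T(x)=\begin{cases}\varepsilon Q(x)+O(\varepsilon^2)&\text{if }\chi_T(x)=1,\\ 2+O(\varepsilon)&\text{if }\chi_T(x)=-1.\end{cases}$$

For small $\varepsilon$, Lemma 6 gives $p\in\mathcal M(G)$, and there are $\alpha,\alpha'>0$ such that

$$F(\ell)<\alpha\,p_T(x(\ell))<2F(\ell),\qquad F(\ell)<\alpha'p(x(\ell))<2F(\ell)\qquad(\ell\in\mathcal Z).\tag{4}$$

Positivity and (4) persist under small changes of all the parameters.

Faithful distributions are dense in $\mathcal M(G)$. To see this, replace each bidirected edge by a hidden common cause. The $d$-separations of the resulting DAG among $V$ are exactly the $m$-separations of $G$ (Richardson and Spirtes, 2002, Theorem 6.3). Almost every binary parameterization of a DAG is faithful (Meek, 1995), so $\mathcal M(G)$ has a faithful member. Hence each independence not implied by $G$ forces a nonzero polynomial in $\theta$ to vanish, and holds only on a null set. We may therefore take $p$ faithful while keeping (4).

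Given an approximating circuit of size $s$, substitute $x=x(\ell)$ and multiply by $\alpha$ or $\alpha'$. The result is a nonnegative circuit of size $s+2$ whose output lies between $F$ and $2\Lambda F$ on $\mathcal Z$. By (iii), $s+2\ge2^{\nu/60}$. Since $\nu>w(T)/(2L(L+2))-2$, the theorem follows. ∎

The full table of $p_T$, written as a decision tree, is a nonnegative circuit of size $O(2^{w(T)})$. So the bound is tight up to the constant in the exponent. Faithful distributions satisfy the composition and intersection properties, so assuming these properties does not avoid it.

## 4. Belief Propagation in MVR Chain Graphs

Let $w=\max_Tw(T)$, and let $\mathrm{tw}$ be the treewidth of $(G)^a$.

**Corollary 12.** *Fix $\Lambda\ge1$. For every $G$ there is a faithful $p\in\mathcal M(G)$ such that every junction tree with nonnegative potentials and finite-valued hidden variables whose margin $\Lambda$-approximates $p$ has total table size $2^{\Omega(w)}$. For the bidirected path on $n$ vertices, every hidden Markov model that $\Lambda$-approximates this $p$, time-homogeneous or not, needs $2^{\Omega(n)}$ states.*

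*Proof.* Combine Theorem 11 with Remark 4. A hidden Markov model with $m$ states has a junction tree of total table size $O(nm^2)$. ∎

The way the factors overlap creates a second obstruction. Related treewidth bounds are known for Bayesian networks under a complexity assumption (Kwisthout et al., 2010), and unconditionally for Boolean decomposable circuits (Amarilli et al., 2020). Like the latter work, we look for many separate interactions across a balanced split.

**Theorem 13.** *For every $G$ and $\Lambda\ge1$ there is a faithful $p\in\mathcal M(G)$ such that the size $s$ of every nonnegative circuit that $\Lambda$-approximates $p$ satisfies $s+1\ge(8/7)^{\mathrm{tw}/(96w)}$.*

*Proof.* We may assume that $\mathrm{tw}\ge12$ and $s+1\le2^n$. For each $T$ and each parent configuration $a$, let $I_{T,a}$ be the indicator of $\{\chi_T=1,\ x_{pa_G(T)}=a\}$. Choose positive numbers $\gamma_{T,a}$ that are linearly independent over $\mathbb Q$, and put $\mathcal E=\sum\gamma_{T,a}I_{T,a}$. Set $\theta_T(a)=-1+e^{-\beta\gamma_{T,a}}$, with all other parameters zero, and perturb slightly to obtain faithfulness. Then $|\log p+\beta\mathcal E|$ is bounded independently of $\beta>0$.

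We use the following standard fact (Robertson and Seymour, 1995). If, for every vertex set $W$ of a graph, one can delete at most $k$ vertices so that no component contains more than $2|W|/3$ vertices of $W$, then the treewidth is at most $4k$. So some $W$ requires at least $\mathrm{tw}/4$ deletions in $(G)^a$, and in particular $|W|\ge3$. Apply Lemma 5 with uniform weights on $W$.

Call a term $gh$ *tight* at $x$ if $gh\ge2^{-n}p$ there. Every $x$ has a tight term. Suppose that a term with set $S$ is tight at all four points of $\{x_S,x'_S\}\times\{x_{V\setminus S},x'_{V\setminus S}\}$. The alternating sum of $\log(gh)$ over these points is zero. Since $gh\le\Lambda p$, the alternating sum of $\mathcal E$ is $O(1/\beta)$, with a constant depending only on $n$ and $\Lambda$. There are finitely many such sums, so we can fix $\beta$ large enough to force this one to vanish. By linear independence, the alternating sum of every $I_{T,a}$ then vanishes.

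Take a maximal matching of $(G)^a$ between $S$ and $V\setminus S$. Deleting its endpoints separates the two sides, so it has at least $\mathrm{tw}/8$ edges. For each matching edge $e$, choose $T_e$ with $e\subseteq fa(T_e)$. Each $fa(T_e)$ meets at most $w$ matching edges. By Turán's theorem we can keep

$$m\ge\frac{\mathrm{tw}}{8(2w+1)}\ge\frac{\mathrm{tw}}{24w}$$

edges so that, for each kept $e$, the set $fa(T_e)$ meets no other kept edge.

Fix the variables outside the kept edges to uniformly random values $\xi$. Call a kept edge $e=uv$ *live* if it meets $T_e$ or if $\chi_{T_e}(\xi)=1$. The components $T_e$ are distinct, so the edges are live independently, each with probability at least $1/2$. If $e$ is live, some $I_{T_e,a}$ restricts to the indicator of one value of $(x_u,x_v)$, or of one value of $x_ux_v$. Its alternating sum is nonzero whenever $x_u\ne x'_u$ and $x_v\ne x'_v$.

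Let $\rho(\xi)$ be the fraction of extensions of $\xi$ at which the term is tight. For independent uniform extensions $x,x'$, two applications of Cauchy–Schwarz show that all four points are tight with probability at least $\rho(\xi)^4$. Hence $\rho(\xi)^4\le(3/4)^{\#\text{live}}$, and Jensen's inequality gives $(\mathbb E\rho)^4\le(7/8)^m$. The tight sets cover all configurations, so $s+1\ge(8/7)^{m/4}$. ∎

**Corollary 14.** *For fixed $\Lambda$, the worst-case size over $\mathcal M(G)$ of a smallest nonnegative circuit that $\Lambda$-approximates $p$ is at least $2^{\Omega(w+\mathrm{tw}/w)}$, hence at least $2^{\Omega(\sqrt{\mathrm{tw}})}$. It is at most $O(n2^{\mathrm{tw}})$.*

*Proof.* For the lower bound, take the better of Theorems 11 and 13. For the upper bound, place the factors of (1) in a tree decomposition of $(G)^a$ with at most $n$ bags of size at most $\mathrm{tw}+1$, and use the construction in Remark 4. ∎

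## Conclusion and Summary

Missing edges inside a chain component can reduce its number of parameters exponentially. In the worst case, nonnegative propagation cannot benefit from this beyond a constant factor in the exponent, even with hidden variables. In this sense the factors of Javidian and Valtorta are optimal for every MVR chain graph. Subtraction recovers the saving up to a polynomial. Table 1 collects the bounds.

| Function represented | With subtraction, exact | Nonnegative, exact or within a fixed factor |
|---|---|---|
| Factor of a component $T$ | Between $d(T)/2$ and $O(d(T)^4)$ | $2^{\Theta(w(T))}$ |
| Distribution on a bidirected path | $\Theta(n^2)$ | $2^{\Theta(n)}$ |
| Joint distribution on any $G$ | $O(n2^{\mathrm{tw}})$ | Between $2^{\Omega(w+\mathrm{tw}/w)}$ and $O(n2^{\mathrm{tw}})$ |

*Table 1: Worst-case circuit sizes for binary MVR chain graph models.*

Three limitations should be noted. The constant $c$ given by the proof is extremely small. The lower bounds concern relative error at every configuration, which matters when conditioning on rare evidence; they do not give bounds in total variation. Finally, the exponents in Corollary 14 match, up to constant factors and $O(\log n)$, when $w$ is bounded or comparable to $\mathrm{tw}$. We do not know whether $2^{\Omega(\mathrm{tw})}$ holds for every graph.

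## Appendix A. Proof of Theorem 9

There is an absolute constant $\eta>0$ such that, for every large even $\nu$, some cubic graph $H=([\nu],E)$ has at least $\eta|A|$ edges leaving every vertex set $A$ with $|A|\le\nu/2$ (Bollobás, 1988). Fix an odd integer $k>50\Lambda$ and put $\delta=\eta/k$. We use two consequences of expansion.

**(E1)** *After fewer than $\delta\nu$ edges are deleted, some component has more than $(1-1/k)\nu$ vertices.*

Indeed, any union of components with at most $\nu/2$ vertices has fewer than $\nu/k$ vertices. If no component exceeded $\nu/2$, some union would have between $\nu/4$ and $\nu/2$ vertices, a contradiction. Now apply the same bound to the complement of the largest component.

**(E2)** *For every $N$ there is $r$, independent of $\nu$, such that any set of at least $\nu/4$ vertices is within distance $r$ of all but at most $\nu/(2N)$ vertices.*

Indeed, adding neighbors multiplies the size of a set by at least $1+\eta/3$ until it exceeds $\nu/2$. After a bounded number of steps, a set of size at least $\nu/4$ and a set of size greater than $\nu/(2N)$ have therefore grown to intersect.

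### Step 1: A parity function and a linear test

This step adapts the witness-counting argument of Göös, Jain and Watson (2018), which builds on Rothvoss (2017).

Fix signs $\sigma_v$, $v\in[\nu]$, with product $-1$. A labeling $z\in\{-1,1\}^E$ *violates* $v$ if $\prod_{e\ni v}z_e\ne\sigma_v$. The set $viol(z)$ of violated vertices has odd size. Since $H$ is connected, every odd set arises from the same positive number of labelings. Put

$$f(z)=|viol(z)|-1+1/k,$$

so that $0<f\le\nu$.

For odd $m$, sample $m$ independent uniform vertices, let $O$ be the set of those sampled an odd number of times, and choose $z$ uniformly subject to $viol(z)=O$. Write $\mathbb E_m$ for the resulting expectation, and define

$$\Phi_0(\varphi)=\mathbb E_3\varphi-3\,\mathbb E_1\varphi-\frac{18}{k(k-1)}\,\mathbb E_k\varphi.$$

For $\varphi\ge0$ we have $\Phi_0(\varphi)\le\max\varphi$. For $\nu\ge6$, three sampled vertices are distinct with probability at least $1/2$, so

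$$f\le\varphi\le\Lambda f\quad\Longrightarrow\quad\Phi_0(\varphi)\ge1-\frac{3\Lambda}k-\frac{18\Lambda}{k-1}\ge\frac12.\tag{5}$$

A *conjunction* $J$ is the indicator that $z$ takes specified values on a set of edges. Write $|J|$ for the number of these edges. We claim that

$$|J|<\delta\nu\quad\Longrightarrow\quad\Phi_0(J)\le0.\tag{6}$$

Delete the specified edges from $H$. Given $J(z)=1$, the condition $viol(z)=O$ is a linear system over $\mathbb F_2$ in the remaining labels. It is solvable exactly when $O$ meets each component in a parity prescribed by $J$. When it is solvable, the number of solutions does not depend on $O$. Since $|O|$ and the sum of the prescribed parities are both odd, the condition on the largest component follows from the others.

Thus $\mathbb E_mJ$ is proportional, with a constant independent of $m$, to the probability $P_m$ that the sample has the prescribed parity in each small component. Let $\pi_1,\dots,\pi_j$ be the relative sizes of the small components whose prescribed parity is odd. By (E1), the largest component has relative size above $1-1/k$.

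Case 1: $j=0$. Then $P_1\ge1-1/k$, so $P_3\le3P_1$.

Case 2: $j=1$. Then $P_3\le3\pi_1=3P_1$.

Case 3: $j\in\{2,3\}$. Then $P_3\le6\pi_1\cdots\pi_j$. Placing one point in each of these $j$ components and all other points in the largest component gives

$$P_k\ge k(k-1)(1-1/k)^{k-2}\,\pi_1\cdots\pi_j\ge\frac{k(k-1)}3\,\pi_1\cdots\pi_j.$$

Case 4: $j\ge4$. Then $P_3=0$.

In each case (6) follows.

### Step 2: Splitting each label between two inputs

We use the standard index construction and represent products as nonnegative combinations of conjunctions, an approach developed by Göös et al. (2016) and Kothari, Meka and Raghavendra (2017).

Choose an integer $D\ge4$ with $3^{3/2}(4/D)^{\delta/2}\le1/24$. For each edge $e$, take a table $a_e\in\{-1,1\}^D$ and a pointer $b_e\in[D]$, and put $z(a,b)_e=a_e(b_e)$. For a function $M(a,b)$, define

$$\Phi(M)=\Phi_0\big(z\mapsto\mathbb E[M(a,b)\mid z(a,b)=z]\big),$$

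where $(a,b)$ is uniform. We claim that for all $g,h\ge0$,

$$\Phi\big(g(a)h(b)\big)\le24^{-\nu}\,\max g\,\max h.\tag{7}$$

We may assume that $g,h\le1$. For one edge $e$, put $g_0=\mathbb E_{a_e}g$ and $g_j=\mathbb E_{a_e}[a_e(j)g]$, so that $|g_j|\le g_0$. The average of $g$ over $a_e$, subject to $a_e(b_e)=z_e$, is

$$g_0+z_eg_{b_e}=\big(g_0-|g_{b_e}|\big)+2\max(g_{b_e},0)\,\mathbf 1[z_e=1]+2\max(-g_{b_e},0)\,\mathbf 1[z_e=-1].$$

The three coefficients are nonnegative functions in which the variable $a_e$ has been replaced by $b_e$. The first has mean square at most $\mathbb Eg^2$. Bessel's inequality gives $\sum_{j=1}^Dg_j^2\le\mathbb E_{a_e}g^2$, so each of the other two has mean square at most $(4/D)\mathbb Eg^2$.

Apply this identity to the coefficients, one edge after another. We obtain

$$\mathbb E[g(a)\mid b,z]=\sum_Jg_J(b)J(z),\qquad g_J\ge0,\qquad \mathbb E\,g_J^2\le(4/D)^{|J|},$$

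where $J$ runs over all $3^{3\nu/2}$ conjunctions. Given $z$, the vector $b$ is still uniform. So the coefficient of $J$ in $\mathbb E[gh\mid z]$ is $\mathbb E[g_Jh]$, which lies in $[0,(4/D)^{|J|/2}]$. By (6) and $\Phi_0(J)\le1$, we get $\Phi(gh)\le3^{3\nu/2}(4/D)^{\delta\nu/2}$. This proves (7).

### Step 3: A masked quadratic encoding

Let $I'=(\{-1,1\}^D)^3$ and $I''=[D]^3$ list the possible tables and pointers on the three edges at a vertex. Let $I$ be their disjoint union, and put $N=|I|$. Encode $(a,b)$ by $y(a,b)\in\{0,1\}^{[\nu]\times I}$, where $y_{v,i}=1$ exactly when $i$ is the triple of tables or the triple of pointers at $v$. Define

$$F_0(y)=\sum_v\ \sum_{\substack{(i',i'')\in I'\times I''\\ \text{violating }v}}y_{v,i'}\,y_{v,i''}-1+1/k,$$

so that $F_0(y(a,b))=f(z(a,b))$.

A zero-one vector has the form $y(a,b)$ exactly when it satisfies the following integer linear equations:

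- At each vertex, the $I'$-coordinates sum to $1$, and so do the $I''$-coordinates.
- For each edge and each possible value of its table or pointer, the coordinates assigning that value have the same sum at the two endpoints.

Let $\Pi_0(y)$ be the sum of the squared residuals of these equations, plus $\sum_{v,i}y_{v,i}(y_{v,i}-1)$. On integer vectors, $\Pi_0$ is a nonnegative integer and vanishes exactly at the vectors $y(a,b)$.

A circuit need not separate $a$ from $b$, so we now mask $y$. Take $r$ from (E2), and let $B(v)$ be the ball of radius $r$ around $v$ in $H$. For each $j\in[\nu]$, introduce a *pad* $t_j\in[N]^{B(j)\times I}$. Define the *masked values*

$$\kappa_{v,i}=y_{v,i}(a,b)+\sum_{j\in B(v)}t_j(v,i).\tag{8}$$

Create one block for each pad $t_j$ and one for each vector $\kappa_v$. The elements of a block are the possible values of its vector. Since $|B(v)|\le3\cdot2^r$, all $2\nu$ blocks have size at most a constant $L$ depending only on $\Lambda$. Let $\ell(a,b,t)$ be the one-hot vector marking the values of the pads and masked vectors, and let $\mathcal Z$ be the set of all these vectors.

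For arbitrary $\ell\in\mathbb Z^U$, decode each block as $\sum_u\ell_u u$, summing over its elements. Solving (8) for $y$ gives an integer linear map $\ell\mapsto y(\ell)$ that sends $\ell(a,b,t)$ to $y(a,b)$. Set $F(\ell)=F_0(y(\ell))$ and $\Pi(\ell)=\Pi_0(y(\ell))$. Properties (i) and (ii) follow.

### Step 4: Every balanced split is hard

Let $q$ be as in (iii), computed by a circuit of size $s$. Let $t$ be uniform on the set $\mathcal P$ of all choices of pads. By (5),

$$\Phi\big(\mathbb E_t\,q(\ell(a,b,t))\big)\ge1/2.\tag{9}$$

Give each pad block total weight $1/\nu$, spread uniformly, and give the other blocks weight zero. By Lemma 5, $q$ is a sum of at most $s+1$ terms $g(\ell_S)h(\ell_{U\setminus S})$ with $S$ balanced. Fix one term. On $\mathcal Z$ it is at most $\Lambda\nu$. We bound its contribution to (9).

Regard each $t_j$ as an element of its block, and call $A=\{j:t_j\in S\}$ the *pattern* of $t$. Its size is a sum of $\nu$ independent indicators, with mean in $[\nu/3,2\nu/3]$. By Hoeffding's inequality, it lies outside $[\nu/4,3\nu/4]$ with probability at most $2e^{-\nu/72}$. Such patterns contribute at most $2\Lambda\nu e^{-\nu/72}$ in total.

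Now fix a pattern $A$ with size in $[\nu/4,3\nu/4]$. Call $v$ *covered* if $B(v)$ meets both $A$ and its complement. By (E2), at most $\nu/N$ vertices are uncovered. For each covered $v$, choose $j'(v)\in B(v)\cap A$ and $j''(v)\in B(v)\setminus A$. Declare the following pad coordinates *private*:

$$t_{j'(v)}(v,i)\quad(i\in I'),\qquad t_{j''(v)}(v,i)\quad(i\in I'').$$

The *record* of $(a,b,t)$ consists of all nonprivate pad coordinates and all masked values.

*There are few records.* If $m$ vertices are covered, the nonprivate coordinates have $|\mathcal P|N^{-Nm}$ possible values. Given these, each $\kappa_{v,i}$ has at most $N+1$ possible values if $v$ is covered, and at most two otherwise. So the number of records, over all $(a,b,t)$, is at most

$$|\mathcal P|\,(1+1/N)^{Nm}\,2^{N(\nu-m)}\le|\mathcal P|\,(2e)^\nu\le6^\nu|\mathcal P|.\tag{10}$$

*Each record contributes a product.* Fix a record. For $i\in I'$, equation (8) involves $(a,b)$ only through $a$. At a covered vertex it contains exactly one private coordinate, and so determines that coordinate as a function of $a$. All private coordinates of the pads $t_j$ with $j\in A$ are of this kind.

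Call $a$ *admissible* if the equations for $i\in I'$ at uncovered vertices hold, the solved coordinates lie in $[N]$, and the resulting pads $t_j$, $j\in A$, lie in $S$. Define admissibility of $b$ in the same way, using $I''$, $[\nu]\setminus A$ and $U\setminus S$. There is a $t$ with pattern $A$ that gives $(a,b,t)$ the fixed record exactly when both $a$ and $b$ are admissible. This $t$ is unique.

For this $t$, the vector $\ell_S$ depends only on $a$. Indeed, the pads in $A$ are determined by $a$, the other pad blocks have no $1$ in $S$, and the masked values are fixed. Likewise, $\ell_{U\setminus S}$ depends only on $b$. The record therefore contributes

$$|\mathcal P|^{-1}\,\tilde g(a)\,\tilde h(b)$$

to the average of the term over $t$, where $\tilde g,\tilde h\ge0$ vanish at inadmissible inputs. Every nonzero value $\tilde g(a)\tilde h(b)$ is a value of the term on $\mathcal Z$, so $\max\tilde g\,\max\tilde h\le\Lambda\nu$.

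There are at most $2^\nu$ patterns. By (7) and (10), the patterns with size in $[\nu/4,3\nu/4]$ contribute at most $2^\nu\cdot6^\nu\cdot24^{-\nu}\Lambda\nu=2^{-\nu}\Lambda\nu$ to (9). Summing over the terms gives

$$\frac12\le(s+1)\,\Lambda\nu\,\big(2e^{-\nu/72}+2^{-\nu}\big).$$

Since $e^{1/72}>2^{1/60}$, we have $s\ge2^{\nu/60}$ for all sufficiently large $\nu$. This proves (iii). ∎
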